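# Multigroup Singular Vectors of Two Groups: PosSLP-Equivalence and Exponential Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the consistent multigroup low-rank approximation of Matakos, Ciaperoni and Mannila can be computed and estimated. Their method repeatedly selects the best min-max direction and projects it out. For two groups, a single step takes polynomial time. We show that approximating the $d$-th vector, or its loss, to within $1/3$ is PosSLP-hard, even for $\{-1,0,1\}$-valued data on which every step has a unique solution up to sign. Conversely, a PosSLP oracle suffices to approximate an exact sequence on every two-group input. The sequence can therefore be approximated in polynomial time if and only if PosSLP is in P.

We also prove two unconditional lower bounds. A per-step tolerance of $2^{-2^{\Omega(d)}}$ can make the $d$-th vector orthogonal to the correct one. And there are Gaussian populations with spectrum in $[1,O(d)]$, and a constant eigengap at every step, for which estimating the $d$-th vector takes $\Omega(4^{d/7})$ samples.

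## 1. Introduction

The singular value decomposition (SVD) can be built one vector at a time, and errors do not grow along the way. Singular values are always well conditioned. A singular vector is well conditioned whenever its singular value is isolated.

Matakos et al. (2025) extend this construction to data whose rows are divided into groups. At each step they choose the direction that minimizes the largest loss of any group, and then remove it from the data. The resulting *multigroup singular vectors* span nested subspaces. For two groups they show that one step takes polynomial time (their Theorem 7.1), and they conclude that $d$ steps cost $d$ times as much (proof of their Lemma 7.3). They handle repeated eigenvalues by perturbing the data slightly.

We determine how far these guarantees extend from one step to the whole sequence. The loss of a group is measured against the best direction still available to that group. Earlier steps therefore shift the target of later ones, and we show that this feedback can carry out arbitrary arithmetic. The relevant benchmark is PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

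Our contributions, all for two groups, are the following.

- We prove that approximating the $d$-th vector or its loss to within $1/3$ is PosSLP-hard, even without ties (Theorem 5.1).
- We give a matching polynomial-time algorithm with a PosSLP oracle (Theorem 6.1).
- We show that, in the worst case, the per-step tolerance must be doubly exponentially small (Theorem 5.2). A tolerance doubly exponentially small in a polynomial of the input size suffices (Lemma 6.2).
- We construct inputs with a constant gap at every step on which a perturbation of size $2^{-d/7}$ changes the answer completely (Theorem 7.1). The exponent is optimal up to a logarithmic factor (Proposition 7.3).

The lower bounds concern closeness to the exact sequence. They do not say that it is hard to find some basis in which each step is nearly optimal.

Sections 2 and 3 cover related work and notation. Section 4 describes the construction behind all the lower bounds. Sections 5 and 6 settle the complexity, Section 7 treats conditioning, and Section 8 concludes. Deferred proofs are in the appendix.

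## 2. Related Work

**Fair PCA.** Samadi et al. (2018) introduced min-max fair PCA at a fixed rank. For two groups it is solvable in polynomial time by semidefinite programming (Tantipongpipat et al., 2019), and Shen et al. (2025) solve it by eigenvalue optimization. Fries et al. (2026) prove statistical consistency of fixed-rank estimators. They also show that sequential and joint optimization differ for worst-case explained variance. We know of no earlier bound on the bit complexity or conditioning of the two-group sequence. For one group, the sequence can be approximated in polynomial time (Pan & Chen, 1999) and is stable under an eigengap (Davis & Kahan, 1970).

**PosSLP.** Allender et al. (2009) showed that PosSLP captures polynomial time with exact unit-cost arithmetic, and placed it in the counting hierarchy; see also Meiburg (2026). It is not known to be in P. Under a conjecture on radicals of polynomials, an efficient algorithm for it would give $\mathrm{NP}\subseteq\mathrm{BPP}$ (Bürgisser & Jindal, 2024).

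**Techniques.** We borrow three ideas. Arithmetic on tiny numbers through Taylor expansions follows Miltzow & Schmiermann (2021). Amplifying a tiny sign into a constant gap, and passing from nearly feasible to nearly exact solutions at doubly exponential precision, follow Etessami & Yannakakis (2010). Disser & Skutella (2015) treat the execution of an algorithm as a computation. Our contribution is to realize the arithmetic inside min-max deflation, with two groups and unique optima.

## 3. Preliminaries

**Notation.** The groups $\mathbf A^1,\mathbf A^2$ have Gram matrices $A,B\in\mathbb R^{n\times n}$. Put
$$M=\tfrac12(A+B),\qquad Z=\tfrac12(A-B),\qquad m(v)=v^\top Mv,\qquad z(v)=v^\top Zv .$$
We identify a coordinate with its unit vector. Norms are Euclidean or spectral, and $C$ denotes absolute constants.

**Runs.** Given orthonormal $v_1,\dots,v_{r-1}$, let $\mathcal S$ be their orthogonal complement. In step $r$, all matrices are compressed to $\mathcal S$. Let $\alpha,\beta$ be the largest eigenvalues of the compressions of $A,B$, and let $u=(\alpha-\beta)/2$. The loss of a unit vector $v\in\mathcal S$ is
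$$\mathcal L(v)=\max\{\alpha-v^\top Av,\ \beta-v^\top Bv\}=\tfrac{\alpha+\beta}2-m(v)+|u-z(v)|.$$

A *run* is a sequence in which each $v_r$ minimizes $\mathcal L$, and $\ell_r$ denotes its loss. The incremental error of Matakos et al. is $\sum_r\ell_r$. In a *$\delta$-run*, each $v_r$ minimizes $\mathcal L$ to within $\delta$.

For positive definite $A,B$, the runs are exactly the outputs of their Algorithm 1, because moving a vector into $\mathcal S$ strictly improves both deflated variances.

**Duality.** For real $t$, define
$$\varphi_v(t)=\tfrac{\alpha+\beta}2-m(v)+t\,(u-z(v)),\qquad \psi(t)=\min_v\varphi_v(t)=\tfrac{\alpha+\beta}2+tu-\lambda_{\max}(M+tZ).$$

A step has *gap* $\gamma$ if, for some $t\in[-1,1]$, the top eigenvalue of $M+tZ$ exceeds the next by at least $\gamma$, and its unit eigenvector $v$ satisfies $z(v)=u$. A step with a positive gap is *regular*. When $A=B$, this is the usual eigengap.

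Part (a) of the next lemma is the strong duality of Matakos et al., without their simple-spectrum assumption.

**Lemma 3.1.**

(a) The function $\psi$ attains its maximum over $\mathbb R$ at some $t^*\in[-1,1]$. For any such $t^*$ we have $\psi(t^*)=\min\mathcal L$, and every minimizer $v$ is a top eigenvector of $M+t^*Z$ with $z(v)=u$.

(b) If a step has gap $\gamma$ with eigenvector $v$, then $\mathcal L(w)\ge\mathcal L(v)+\gamma(1-\langle v,w\rangle^2)$ for all unit $w\in\mathcal S$. In particular, a regular step has a unique solution up to sign.

**PosSLP.** A straight-line program sets $X_0=1$ and $X_k=X_i\circ X_j$ for $k=1,\dots,S$, where $i,j<k$ and $\circ\in\{+,-,\times\}$. PosSLP asks whether $X_S>0$.

## 4. Overview of the Construction

By Lemma 3.1, each step removes a vector whose $z$-value is exactly $u$. We store a number in $\alpha$, so that it appears in $u$. Removing a vector then subtracts this number from the trace of $Z$ on one block. That block later determines $\alpha$, and so passes the number on.

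**Networks.** A *network* has nodes $1,\dots,N$ and wires $e=(i\to j)$ with $i<j$. Parallel wires are allowed, and at most four wires enter each node. Every wire has a *height* $h_e\in[2,5]$.

We fix $\Lambda\ge1$ such that $j-i\le\Lambda$ for all wires, and such that wires leaving the same node have heights at least $1/\Lambda$ apart. The notation $O^*(\cdot)$ hides a factor $C\Lambda^C$.

**The matrices.** Let $o_j=124(N+1-j)$. The matrix $M$ is diagonal. The table lists the coordinates and, up to symmetry, all nonzero entries.

| Coordinate | Diagonal of $M$ | Diagonal of $Z$ | Off-diagonal of $Z$ |
|---|---|---|---|
| $p_j$, for each node $j$ | $o_j-5$ | $15$ | |
| wire $e=(i\to j)$ | $o_i+h_e$ | $0$ | $Z_{e,p_j}=1$ |
| $g_j$, for each node $j$ | $o_j+1$ | $0$ | $Z_{g_j,\bar g_j}=18$ |
| $\bar g_j$, for each node $j$ | $o_j-47$ | $-21$ | |
| $c$ | $o_N+1$ | $0$ | $Z_{c,\bar c}=18$ |
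| $\bar c$ | $o_N-47$ | $0$ | |

Set $A=M+Z$ and $B=M-Z$. Then add $2x_1$ to $A_{p_1p_1}$, where $x_1$ is a small *seed*, and update $M$ and $Z$ accordingly. Both $A$ and $B$ are diagonally dominant with spectrum in $[1,O(N)]$, and $\|Z\|\le32$.

The matrices are block diagonal, with three kinds of block.

- The *register* $\mathcal R_j$ consists of $p_j$ and the wires entering $j$.
- The *guard* is $\mathcal G_j=\{g_j,\bar g_j\}$. On it, $\lambda_{\max}(B)=o_j+10$ and $\lambda_{\max}(A)<o_j+6$.
- The *comparator* is $\mathcal C=\{c,\bar c\}$. On it, $\lambda_{\max}(A)=\lambda_{\max}(B)=o_N+7$.

**Phases.** For $j<N$, phase $j$ is scheduled to remove the wires leaving $j$ in order of decreasing height, followed by $g_j$, $p_j$ and $\bar g_j$. After the first $j-1$ phases, what remains of $\mathcal R_j$ is a line. If $w_j$ is its unit vector, the *value* $x_j$ of node $j$ is defined by
$$w_j^\top Aw_j=o_j+10+2x_j .$$
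The *depth* of a wire $e=(i\to j)$ is $D_e=124(j-i)+h_e+5$.

The next two lemmas hold with a threshold $\eta_*=1/(C\Lambda^C)$.

**Lemma 4.1 (Simulation).** Let $j<N$ and $|x_1|,\dots,|x_j|\le\eta_*$. Every step of the first $j$ phases has gap at least $1/(2\Lambda)$ and selects a vector in the block of the scheduled coordinate. If the wires $e_1,\dots,e_s$ entering node $j+1$ come from nodes with values $y_1,\dots,y_s$, then
$$x_{j+1}=-\frac12\sum_k y_k+\frac18\sum_k D_{e_k}y_k^2+O^*\big(\max_k|y_k|^3\big).\tag{1}$$

Two more steps follow phase $N-1$. We number them $d-1$ and $d$, so that $n=d+3$.

**Lemma 4.2 (Comparison).** Suppose that $|x_j|\le\eta_*$ for all $j$ and $x_N\ne0$. Then steps $d-1$ and $d$ have gap $\Omega(|x_N|^3)$, and the following hold.

(a) If $x_N>0$, then $v_d$ is supported on $\mathcal G_N$ and $\ell_d>8.9$.

(b) If $x_N<0$, then $v_d$ is supported on $\mathcal C$ and $\ell_d<7.6$.

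(c) In either case, there is an $O(|x_N|)$-run with the outcome of the other case.

## 5. The Multigroup Sequence Problem

**Problem 1 (MG-SEQUENCE).** Given two rational data matrices, a rank $d\le n$ and an integer $b$ in unary, compute the vectors and losses of some run of length $d$ to within $2^{-b}$.

**Theorem 5.1.** It is PosSLP-hard to compute $\ell_d$, or $\pm v_d$, to within $1/3$. This holds even when the data have entries in $\{-1,0,1\}$, the Gram matrices are positive definite, and the first $d$ steps are regular.

*Proof.* **Arithmetic operations.** Write $[y_1,\dots,y_s]$ for a new node with one wire from each listed node. Let $\rho$ bound the absolute values of the inputs of an operation. By (1),
$$[x,x]=-x+O^*(\rho^2),\qquad [x]=-x/2+O^*(\rho^2).$$
For $y=[x,x']$ we also have $[y,y,y,y]=x+x'+O^*(\rho^2)$. So we can negate, halve, add and subtract with error $O^*(\rho^2)$.

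To square, create three consecutive nodes:

- $y_1=[x,x]$;
- $y_2=[y_1,y_1]$, with heights $2$ and $4$, hence depths $131$ and $133$;
- $y_3=[y_1,y_2]$, with both heights $3$, hence depths $256$ and $132$.

Equation (1) gives $y_2=-y_1+33y_1^2+O^*(\rho^3)$, and then
$$y_3=\big(-\tfrac{33}2+32+\tfrac{33}{2}\big)y_1^2+O^*(\rho^3)=32x^2+O^*(\rho^3).$$
Five halvings give $x^2+O^*(\rho^3)$. The identity $4xx'=(x+x')^2-(x-x')^2$ then gives multiplication with error $O^*(\rho^3)$.

Each operation uses a bounded number of nodes. Take $\Lambda=4N$, and choose the unspecified heights to be multiples of $1/\Lambda$, distinct among the wires leaving a node.

There is then an integer $K\ge2$, polynomial in $N$, with the following property. If $\rho\le1/K$, all nodes of an operation have absolute value at most $\eta_*$. Moreover, the error is at most $K\rho^2$ for sums and differences, and at most $K\rho^3$ for squares and products. The bound $\eta_*$ lets us apply Lemma 4.1 node by node.

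**A tiny unit.** Take a program of length $S$. Replacing its output $X$ by $2X-1$ and padding, we may assume that $X_S\ne0$ and that $S$ is large. All $|X_k|$ are at most $Y=2^{2^S}$.

Choose the seed $x_1=1/(2K)$. For $0<x\le1/(2K)$, the squaring operation returns a value in $[x^2/2,\,3x^2/2]$. Hence $T$ squarings produce a value
$$0<\varepsilon\le2^{-2^T}.\tag{2}$$
We take $T=3S$.

**Running the program.** Let $\varepsilon_k=\varepsilon^{2^k}$. Stage $k$ has, for each $i\le k$, a node with value $\varepsilon_k(X_i+e_{k,i})$, where $|e_{k,i}|\le E_k$. Stage $0$ is the node with value $\varepsilon$, so $E_0=0$.

To form stage $k+1$, multiply each node of stage $k$ by the node for $X_0$. If the next instruction is a product, multiply the two nodes involved. Otherwise add or subtract them, and multiply the result by the node for $X_0$.

Suppose $E_k\le1$. In units of $\varepsilon_k$, a sum or difference has error at most $2E_k+4KY^2\varepsilon$. All inputs to operations are at most $2Y\varepsilon_k\le1/K$ in absolute value. We may therefore take
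$$E_{k+1}= YE_k+2Y(2E_k+4KY^2\varepsilon)+8KY^3\varepsilon=5YE_k+16KY^3\varepsilon .$$

The network has $N=O(S^2)$ nodes, so $K$ is polynomial in $S$. By (2), for all $k\le S$,
$$E_k\le16KY^3(5Y)^S\,2^{-2^{3S}}<\tfrac12 .$$

Let node $N$ be the node for $X_S$ in stage $S$. Then $x_N$ has the sign of $X_S$. By Lemmas 4.1 and 4.2, all steps are regular, and an approximation of $\ell_d$ or $\pm v_d$ reveals that sign.

**The data.** Multiply $A$ and $B$ by $\Lambda K$. This preserves the vectors and scales up the losses. The results are diagonally dominant integer matrices with polynomially bounded entries. Such a matrix is the Gram matrix of polynomially many rows, each a coordinate vector or a sum or difference of two. ∎

The same construction limits every implementation whose only guarantee is a per-step tolerance.

**Theorem 5.2.** For infinitely many $d$, there is an input of dimension $d+3$, whose Gram matrices have $O(\log d)$-bit entries, with the following properties. Its first $d$ steps are regular. For some $\delta=2^{-2^{\Omega(d)}}$, it has a $\delta$-run whose last vector is orthogonal to $v_d$ and whose last loss differs from $\ell_d$ by more than $1$.

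*Proof.* Use only the $T$ squarings. Here $\Lambda=2$ suffices, $K$ is constant, and $d=\Theta(T)$. Apply (2) and Lemma 4.2(c). ∎

## 6. An Algorithm with a PosSLP Oracle

The hardness in Theorem 5.1 cannot be strengthened beyond PosSLP.

**Theorem 6.1.** MG-SEQUENCE is solvable in polynomial time with a PosSLP oracle, on every two-group input. Hence it is polynomial-time Turing equivalent to PosSLP.

The algorithm solves each step to a doubly exponentially small tolerance. The first lemma says that this is enough, and the second says that it takes few arithmetic operations.

**Lemma 6.2.** There is a polynomial $q$ with the following property. For an instance of size $s$, including $b$, and for $\delta\le2^{-2^{q(s)}}$, every $\delta$-run is within $2^{-b-1}$ of a run, in both vectors and losses.

**Lemma 6.3.** Suppose $I\preceq A,B\preceq2I$, and let $0<\sigma\le1/8$. Given $\sigma$ and the orthogonal projector onto $\mathcal S$, one can find a nonzero vector in $\mathcal S$ whose direction minimizes $\mathcal L$ to within $O(n\sigma)$. This takes $\mathrm{poly}(n)\log\log(3/\sigma)$ arithmetic operations and comparisons.

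*Proof of Theorem 6.1.* Scaling both matrices and adding the identity preserves runs and only rescales the losses. So we may assume $I\preceq A,B\preceq2I$.

Generate a sufficiently small $\sigma=2^{-2^{\mathrm{poly}(s)}}$ by repeated squaring. Apply Lemma 6.3 $d$ times. After obtaining a vector $y$, subtract $yy^\top/y^\top y$ from the projector, which keeps all quantities rational and exact.

By Lemma 6.2, the directions found are within $2^{-b-1}$ of a run. Binary search gives polynomially many bits of the normalized vectors and their losses.

In total we use polynomially many arithmetic operations and comparisons. Such a computation can be simulated in polynomial time with a PosSLP oracle (Allender et al., 2009). Theorem 5.1 gives the reverse reduction. ∎

Thus the polynomial running time stated by Matakos et al. can be achieved with exact unit-cost arithmetic. On a Turing machine, it can be achieved if and only if PosSLP is in P.

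## 7. Analysis for Inputs with a Gap

The hard inputs of Section 5 have one step with a tiny gap. For the SVD, excluding small gaps excludes instability. For two groups it does not.

**Theorem 7.1.** There is a constant $\gamma_0>0$ with the following property. For every $d\ge9$ with $d\equiv2\pmod7$, there are inputs $(A_+,B)$ and $(A_-,B)$ of dimension $d+3$ such that:

1. all spectra lie in $[1,O(d)]$, and $\|A_\pm-B\|\le64$;
2. for both inputs, each of the first $d$ steps has gap at least $\gamma_0$;
3. $A_+$ and $A_-$ differ in one diagonal entry, by at most $2^{-d/7}$;
4. the two vectors $v_d$ are orthogonal, and the two losses $\ell_d$ differ by more than $1$.

*Proof.* Join each node $j<N$ to node $j+1$ by four wires, of heights $2,3,4,5$. Then $\Lambda=1$ and $d=7(N-1)+2$. By (1), there is an absolute constant $K$ such that
$$|x_{j+1}+2x_j|\le Kx_j^2$$
as long as the values stay below $\eta_*$.

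Let $\eta_0=\min\{\eta_*/2,\ 1/(4K),\ 1/8\}$, and take the seeds $x_1=\pm\eta_02^{1-N}$. These give property 3.

Put $y_j=x_j/(-2)^{j-1}$, so that $|y_{j+1}-y_j|\le K2^{j-2}y_j^2$. By induction on $j$,
$$|y_j-y_1|\le\tfrac94K\,2^{N-2}y_1^2=\tfrac98K\eta_0|y_1|\le\tfrac12|y_1| .$$
Hence all $|x_j|\le\eta_*$ and $|x_N|\ge\eta_0/2$, and the two seeds give opposite signs of $x_N$. Lemmas 4.1 and 4.2 complete the proof. ∎

**Corollary 7.2.** Draw $\nu$ independent rows for each group, from $\mathcal N(0,A_\pm)$ and $\mathcal N(0,B)$. Suppose an estimator finds $\ell_d$, or $\pm v_d$, to within $1/3$ with probability at least $2/3$ for both populations. Then $\nu\ge\frac89\,4^{d/7}$.

*Proof.* The populations differ only in the variance of the independent coordinate $p_1$, by a factor $1+\rho$ with $0\le\rho\le2^{-d/7}$. The Kullback–Leibler divergence per row is $\frac12(\rho-\ln(1+\rho))\le\rho^2/4$.

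By Pinsker's inequality, the two samples have total variation distance at most $\sqrt{\nu\rho^2/8}$. The estimator distinguishes the populations, so this distance is at least $1/3$. ∎

Under a gap assumption, the amplification is at most singly exponential.

**Proposition 7.3.** Let $\|A\|,\|B\|\le1$, and suppose the first $d$ steps have gap at least $\gamma\in(0,1]$. Let $A',B'$ be within $\varepsilon$ of $A,B$, and suppose $\Delta=(C/\gamma)^d\varepsilon\le1$. Then every run for $(A',B')$ satisfies, up to signs,
$$|\ell'_r-\ell_r|\le\Delta,\qquad\|v'_r-v_r\|\le2\sqrt\Delta\qquad(r\le d).$$

After normalization, the inputs of Theorem 7.1 have gap $\Omega(1/d)$. For such gaps, the worst-case amplification therefore lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$.

## 8. Conclusion

We have shown that two-group min-max deflation can simulate arithmetic circuits, and that approximating its output is equivalent to PosSLP. Its later vectors and losses can require exponentially many samples even when every step has a constant gap. Any polynomial guarantee for estimating the sequence therefore needs an assumption beyond eigengaps. We leave open the logarithmic factor in the exponent in Section 7, and the behavior on randomly perturbed inputs.

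## A. Proofs

### A.1. Proof of Lemma 3.1

For $|t|\le1$ we have $\mathcal L(w)\ge\varphi_w(t)$, with equality when $z(w)=u$. Part (b) follows from this and the eigengap.

For (a), note that $\psi$ is concave and $\psi(\pm1)=0$. It therefore has a global maximizer $t^*\in[-1,1]$. Its one-sided derivatives there are the extreme values of $u-z(v)$ over unit top eigenvectors $v$. By continuity, one such eigenvector has $z(v)=u$, and its loss is $\psi(t^*)$.

Since $\mathcal L(w)\ge\varphi_w(t^*)\ge\psi(t^*)$, this loss is minimal, and every minimizer is a top eigenvector. If $|t^*|<1$, equality forces $z(w)=u$. If $|t^*|=1$, the minimum is zero, so both group losses vanish and again $z(w)=u$. ∎

### A.2. Proof of Lemma 4.1

**The invariant.** Each selected vector lies in one block, so the compressions remain block diagonal. Consider a block, and let $J$ be the set of its coordinates whose scheduled steps have not yet occurred. Let $\eta$ be the largest $|x_i|$ over the phases $i$ that have touched the block, including the current one.

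We maintain that the remaining part of the block is $Q\,\mathrm{span}(J)$, where $Q$ is orthogonal and $\|Q-I\|=O^*(\eta)$.

On each block, $M$ is within $O(\Lambda)$ of a multiple of the identity. So, in the basis given by $Q$, the compressions are within $O^*(\eta)$ of the principal submatrices on $J$. Each block undergoes at most four updates of $Q$, so the hidden constants do not accumulate. We take $\eta_*$ small enough that each $O^*(\eta_*)$ error below is at most $1/(8\Lambda)$.

**The target is $x_j$.** Consider a step of phase $j$ scheduled for a wire or for $g_j$.

- On the line $w_j$, the $A$-value is exactly $o_j+10+2x_j$, and the $B$-value is $o_j-20+O^*(\eta_*)$.
- The guard $\mathcal G_j$ is untouched.
- On a later register, the remaining diagonal entries of $A$ and $B$ are at most $o_j+5$, and the off-diagonal part has norm at most $2$. Its compressions thus have eigenvalues below $o_j+8$.
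- The later guards and the comparator have eigenvalues at most $o_j+7$.

Hence $\alpha=o_j+10+2x_j$ and $\beta=o_j+10$, so $u=x_j$ exactly.

**Removing a wire or $g_j$.** Let $f$ be the scheduled coordinate. It has the largest remaining diagonal entry of $M$, by a margin of at least $1/\Lambda$. For $|t|\le1/(400\Lambda)$, Weyl's inequality shows that the top eigenvalue of $M+tZ$ has gap at least $1/(2\Lambda)$. Its eigenvector $v(t)$ lies in the block of $f$.

We have $Zf=Wf'$, where $f'$ is the other endpoint of the off-diagonal entry and $W\in\{1,18\}$. Put $D=M_{ff}-M_{f'f'}$, which is positive and $O(\Lambda)$. First-order perturbation theory gives
$$v(t)=f+\frac{tW}{D}f'+O^*(\eta+t^2),\qquad z(v(t))=\frac{2W^2}{D}\,t+O^*(\eta+t^2).$$

Since $|x_j|\le\eta\le\eta_*$, the intermediate value theorem gives $t=O^*(\eta)$ with $z(v(t))=x_j$. By Lemma 3.1(b), the step selects $v(t)=f+O^*(\eta)$. Composing $Q$ with the plane rotation that takes $Qf$ to $v(t)$ preserves the invariant.

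**Removing $p_j$ and $\bar g_j$.** Now $\mathcal R_j$ and $\mathcal G_j$ are both lines. Up to $O^*(\eta_*)$, their $(A,B)$-values are
$$(o_j+10,\ o_j-20)\qquad\text{and}\qquad(o_j-68,\ o_j-26).$$
All other remaining blocks have eigenvalues at most $o_j-110$.

So these two lines are, in turn, common top eigenvectors of $A$ and $B$. Each is selected, with $t=0$ and gap greater than $1$.

**The value of a node.** Let $p=p_{j+1}$, $w=w_{j+1}$ and $\rho=\max_k|y_k|$. The vector removed for the wire $e_k$ is $\tilde e_k=e_k+O^*(\rho)$, and $z(\tilde e_k)=y_k$. Since $Ze_k=p$,
$$y_k=2\langle\tilde e_k,p\rangle+O^*(\rho^2).$$

The vector $w=p+O^*(\rho)$ is orthogonal to $\tilde e_k$, so $\langle w,e_k\rangle=-y_k/2+O^*(\rho^2)$. As $M$ is diagonal,
$$m(w)=M_{pp}+\sum_kD_{e_k}\langle w,e_k\rangle^2=o_{j+1}-5+\tfrac14\sum_kD_{e_k}y_k^2+O^*(\rho^3).$$

The trace of $Z$ on the register is $15$, so $z(w)=15-\sum_ky_k$. Adding $m(w)$ and $z(w)$ gives (1). ∎

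### A.3. Proof of Lemma 4.2

Write $x=x_N$, and subtract $o_NI$ from $A$ and $B$. What remains is the line $w_N$ and the untouched blocks $\mathcal G_N$ and $\mathcal C$. We have $\alpha=10+2x$, $\beta=10$ and $u=x$.

**Step $d-1$.** On $w_N$, the value of $M+tZ$ is $-5+15t+O^*(\eta_*)$. On the two blocks, $M+tZ$ equals
$$\begin{pmatrix}1&18t\\18t&-47+\kappa t\end{pmatrix},$$
with $\kappa=-21$ for $\mathcal G_N$ and $\kappa=0$ for $\mathcal C$. The top eigenvalue of this matrix is
$$\lambda_\kappa(t)=1+\tfrac{27}4t^2+\tfrac9{64}\kappa t^3+O(t^4),$$
and its eigenvector has $z$-value $\lambda_\kappa'(t)$.

In each block, $\lambda'_\kappa(t)=x$ has a solution $t=\frac2{27}x+O(x^2)$. Call the resulting eigenvectors $v^{\mathcal G}$ and $v^{\mathcal C}$. They are within $O(|x|)$ of $g_N$ and $c$, respectively, and both have loss $9+O(|x|)$.

Since $\lambda_0(t)-\lambda_{-21}(t)=\frac{189}{64}t^3+O(t^4)$, the step has gap $\Omega(|x|^3)$. It selects $v^{\mathcal C}$ if $x>0$, and $v^{\mathcal G}$ if $x<0$.

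**Step $d$ after removing $v^{\mathcal C}$.** The values $\alpha$ and $\beta$ are unchanged. The step selects $v^{\mathcal G}$, with gap at least $5$ and loss $9+O(|x|)>8.9$.

**Step $d$ after removing $v^{\mathcal G}$.** Now $\beta=7$ and $u=\frac32+x$. For $v=c\cos\theta+\bar c\sin\theta$ we have
$$m(v)=-23+24\cos2\theta,\qquad z(v)=18\sin2\theta .$$

Choose the small positive $\theta$ with $z(v)=u$, so that $\sin2\theta=\frac1{12}+O(|x|)$. Then $v$ is the top eigenvector on $\mathcal C$ for $t=\frac43\tan2\theta\in(0.1,0.12)$. Its eigenvalue is at least $1$, and all other eigenvalues are below $-3$.

So the step selects $v$, with gap at least $4$ and loss
$$\tfrac{63}2-2\sqrt{143}+O(|x|)<7.6 .$$

This proves (a) and (b). The analysis of step $d$ did not use the sign of $x$. Taking the other candidate in step $d-1$ therefore proves (c). ∎

### A.4. Proof of Lemma 6.2

Let $\mathcal D$ be the set of $\delta\in(0,1]$ for which every $\delta$-run is within $2^{-b-1}$ of a run. The quantities $\alpha$, $\beta$ and $\min\mathcal L$ depend continuously on the preceding vectors. So a limit of $\delta$-runs with $\delta\to0$ is a run. By compactness, $\mathcal D$ is an interval from $0$ to some $\delta_0>0$.

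The set $\mathcal D$ is defined by a first-order formula over the reals with a bounded number of quantifier alternations. The formula has polynomially many variables and polynomials, of bounded degree and polynomial bit size.

Effective quantifier elimination (Basu et al., 2006, Chapter 14) gives an equivalent quantifier-free formula whose degrees and coefficient bit sizes are at most $2^{\mathrm{poly}(s)}$. The endpoint $\delta_0$ is a positive root of a nonzero integer polynomial in that formula. Cauchy's root bound gives $\delta_0>2^{-2^{q(s)}}$ for a suitable polynomial $q$. ∎

### A.5. Proof of Lemma 6.3

We use the following special case of the main theorem of Renegar (1992).

> Consider a first-order formula over the reals with a fixed number of variables and polynomials, of degree at most $n$. Suppose it has exactly one solution, with coordinates in $[-3,3]$. From the coefficients, that solution can be approximated to within $\tau\le1/2$ using $\mathrm{poly}(n)\log\log(3/\tau)$ arithmetic operations and comparisons.

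Let $P$ be the projector onto $\mathcal S$. For $|t|\le5/4$, the matrix $H_t=P(M+tZ)P$ is positive definite on $\mathcal S$. The coefficients of the bivariate polynomial $\det(\lambda I-H_t)$ can be computed in polynomially many operations. This polynomial defines $\alpha$, $\beta$, $\psi$, and the least maximizer $t^*\in[-1,1]$ of $\psi$, by formulas of the above kind.

**Two approximate eigenvectors.** Put $\tau=\sigma^2$. Compute $\tilde t$ within $\tau$ of $t^*$, and let $t_\pm=\tilde t\pm\sigma$.

For each $t\in\{t_+,t_-\}$, compute $\tilde\lambda=\lambda_{\max}(H_t)+\xi$ with $\xi\in[\tau,3\tau]$. The columns of $(\tilde\lambda I-H_t)^{-1}P$ lie in $\mathcal S$. Let $\delta_i\ge0$ be the distances of the eigenvalues on $\mathcal S$ from the top one.

Weight the columns by their squared norms. Their Rayleigh quotients then fall short of $\lambda_{\max}(H_t)$, on average, by
$$\frac{\sum_i\delta_i/(\delta_i+\xi)^2}{\sum_i1/(\delta_i+\xi)^2}\le\frac{n\xi}4\le n\tau .$$
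Select the best nonzero column $y_\pm$, and write $v_\pm$ for its direction.

**Their span contains a good vector.** Let $\psi^*=\psi(t^*)$. We have
$$\varphi_{v_\pm}(t_\pm)\le\psi^*+n\tau,\qquad \varphi_{v_\pm}(t^*)\ge\psi^*,\qquad \sigma/2\le|t_\pm-t^*|\le2\sigma .$$
So the slope $u-z(v_+)$ is at most $2n\sigma$, and the slope $u-z(v_-)$ is at least $-2n\sigma$. All slopes have absolute value at most $1$, so $\varphi_{v_\pm}(t^*)\le\psi^*+3n\sigma$.

On unit vectors, $\varphi_v(t^*)-\psi^*$ is a positive semidefinite quadratic form. Choose signs so that $\langle v_+,v_-\rangle\ge0$. This form is then at most $6n\sigma$ on the arc from $v_-$ to $v_+$.

Some $v$ on the arc has $|u-z(v)|\le2n\sigma$. For this vector,
$$\mathcal L(v)\le\varphi_v(t^*)+2|u-z(v)|\le\psi^*+10n\sigma .$$

**Finding it.** Compute an orthogonal basis of $\mathrm{span}(y_+,y_-)$, and scale each basis vector to have maximum norm $1$. In this basis, the unit minimizer of $\mathcal L$ on the span with lexicographically least coefficients is defined by a formula of the above kind. Approximating its coefficients to within $\sigma$ adds $O(n\sigma)$ to the loss. ∎

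### A.6. Proof of Proposition 7.3

**One step.** Suppose the current compressions differ by at most $\varepsilon\le1$. Let $(t,v)$ witness the gap, and let $v'$ solve the perturbed step. Choose its sign so that the angle $\theta$ between $v$ and $v'$ is at most $\pi/2$.

The two loss functions differ by at most $2\varepsilon$, and hence so do their minima. Lemma 3.1(b) gives
$$\gamma\sin^2\theta\le4\varepsilon.\tag{3}$$

By Lemma 3.1(a), $v'$ is a top eigenvector of $H'=M'+t'Z'$ for some $t'\in[-1,1]$, and $|z(v')-z(v)|\le2\varepsilon$. Write
$$H'=H+(t'-t)Z+E,\qquad H=M+tZ,\qquad\|E\|\le2\varepsilon .$$
The inequality $v'^\top H'v'\ge v^\top H'v$ gives
$$\gamma\sin^2\theta\le2\varepsilon|t'-t|+4\varepsilon\sin\theta.\tag{4}$$

Let $\zeta=\|(I-vv^\top)Zv\|\le1$. Since $v$ is within angle $\theta$ of an eigenvector of $H'$, we have $\|(I-vv^\top)H'v\|\le C\theta$. Since $v$ is an eigenvector of $H$, it follows that $|t'-t|\,\zeta\le C\theta+2\varepsilon$.

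Multiplying (4) by $\zeta$ yields $\gamma\theta^2\zeta\le C\varepsilon(\theta+\varepsilon)$. Treating the cases $\theta\ge\varepsilon$ and $\theta<\varepsilon$ separately, we obtain
$$\theta\zeta\le C\varepsilon/\gamma.\tag{5}$$

Let $R$ be the plane rotation with $Rv=v'$. The compressions of $R^\top AR$ and $A$ to $v^\perp$ differ by at most
$$C\big(\theta\,\|(I-vv^\top)Av\|+\theta^2\big).$$
Since $A=H+(1-t)Z$, the norm in this expression is at most $2\zeta$. The same bounds hold for $B$. By (3) and (5), once $v'^\perp$ is identified with $v^\perp$ through $R$, the next compressions differ by at most $C\varepsilon/\gamma$.

**Iteration.** Take $C\ge4$ large enough, and put $\varepsilon_r=(C/\gamma)^{r-1}\varepsilon$. By induction, the compressions in step $r$ differ by at most $\varepsilon_r$, and the rotation angle is at most $\sqrt{\varepsilon_{r+1}}$. Therefore
$$|\ell_r'-\ell_r|\le2\varepsilon_r\le\Delta,\qquad\|v'_r-v_r\|\le\sum_{i\le r}\sqrt{\varepsilon_{i+1}}\le2\sqrt\Delta .\qquad∎$$
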